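# A Short Proof of Geometric Convergence for Gradient Projection in Collaborative Content Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng and Xia allocate server-to-client bandwidth by a gradient projection algorithm that minimizes the sum of the $q$-th powers of the link utilizations plus a barrier for the server capacities. Their main theorem states that, with a small enough step size, the synchronous algorithm converges geometrically: globally if $q=2$, and locally if $q>2$ and every link is used at the optimum. We give a short, self-contained proof. It uses no error bound, neither Luo and Tseng's nor Hoffman's. Instead, we reroute the difference between the current flow and one fixed optimal flow onto linearly independent paths, and bound the optimality gap directly by the progress of one iteration. Under the same assumptions, the proof recovers the explicit constants of the theorem and shows that the geometric rate is global for $q>2$ as well.**

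***Index Terms*—Content Distribution, Bandwidth Allocation, Gradient Projection, Linear Convergence, Basic Solutions**

## I. Introduction

When clients download from several servers in parallel, the way each client splits its demand determines the congestion inside the network. Zheng and Xia [1] choose the splits by convex optimization. In their algorithm, which goes back to optimal routing [2], each client repeatedly moves traffic from its expensive paths to its cheapest one.

The main theoretical result of [1] is a geometric convergence rate for the synchronous algorithm [1, Theorem 3]. The difficulty is that different path flows can produce the same link and server loads, so the objective need not be strongly convex. The known remedy is an *error bound*, an estimate of the distance from a flow to the set of optimal flows. The proof in [1] adapts the error bound of Luo and Tseng [3]. The shortest later arguments we know for objectives of this form [4]–[6] invoke the error bound of Hoffman [7].

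This paper does without that estimate. The first-order cost of a change of flow depends only on the change of loads. We may therefore replace the difference of two flows by any signed flow with the same loads. We choose one supported on linearly independent paths, where the loads control the flow by matrix inversion.

Our contribution is a complete proof of Theorems 1, 3 and 4 of [1] from this observation, a descent estimate and a one-line scalar inequality. Under the assumptions of [1, Theorem 3], it gives a geometric rate from the first iteration. For $q>2$, [1] obtains such a rate only after modifying the objective. We do not treat the asynchronous algorithm of [1].

Section II gives the problem and recalls what the existing proofs require. Section III states the algorithm and the results, and Section IV extends them to diagonal scaling. Section V reviews other related work, and Section VI concludes. The proofs are in Section VII.

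### A. Notation

The network is a directed graph with link set $E$ and link capacities $u_e>0$. The sets $S$ of servers and $C$ of clients are sets of nodes and may overlap. For each $i\in S$ and $j\in C$, a directed path $P_{ij}$ from $i$ to $j$ is fixed. Its flow is written $x_{ij}$, or $x_p$ with $p=P_{ij}$.

Let $G_1$ be the link-path incidence matrix. Let $G_2$ be the server-path incidence matrix, with $[G_2]_{ip}=1$ if $p$ starts at $i$ and $0$ otherwise. The link loads are $y=G_1x$ and the server loads are $z=G_2x$. Put

$$F=\begin{pmatrix}G_1\\G_2\end{pmatrix},\qquad D_1=\max\{\|H^{-1}\| : H\text{ an invertible submatrix of }F\}.$$

Vector norms are Euclidean, matrix norms are induced, and $[w]_+$ is the componentwise positive part of $w$.

## II. Problem Formulation and Motivation

### A. The Flow Assignment Problem

Client $j$ has demand $Q_j>0$ and server $i$ has capacity $K_i>0$. Fix $q\ge2$, $\epsilon>0$ and $0<\rho<1$. Problem (15)–(16) of [1] is to minimize

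$$f(x)=\hat f^1(G_1x)+\hat f^2(G_2x)\quad\text{over}\quad \mathcal X=\Big\{x\ge0:\sum_{i\in S}x_{ij}=Q_j\ \ \forall j\in C\Big\},$$

where $\hat f^1(y)=\sum_{e}(y_e/u_e)^q$, $\hat f^2(z)=\sum_i\hat f_i^2(z_i)$, and

$$\hat f_i^2(z_i)=\begin{cases}-\epsilon^q\ln(K_i-z_i), & z_i\le K_i-\rho,\\[2pt] \epsilon^q\Big(\big(z_i-K_i+\rho+\frac1{2\rho}\big)^2-\frac1{4\rho^2}-\ln\rho\Big), & z_i>K_i-\rho.\end{cases}$$

Each link or server cost is convex, continuously differentiable and piecewise twice continuously differentiable.

As in [1], the constants refer to a level set $\mathcal X_0=\{x\in\mathcal X:f(x)\le\eta\}$ containing the initial flow. Any feasible initial flow is covered by taking $\eta$ large enough. Let $L>0$ bound $\|\nabla^2f\|$ on $\mathcal X_0$. Since $\mathcal X_0$ is convex, integration along a segment gives

$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac L2\|x'-x\|^2\qquad(x,x'\in\mathcal X_0).\tag{1}$$

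Let $\hat\sigma_2>0$ be any lower bound on $\mathcal X_0$ for the second derivatives of the server costs. For example, $\epsilon^q\min\{2,\min_iK_i^{-2}\}$ will do.

We fix one minimizer $x^*$ throughout, and write $y^*=G_1x^*$ and $f^*=f(x^*)$.

### B. Motivation: What the Existing Proofs Require

The proof in [1] starts from a local curvature estimate (Lemma 2 and Corollary 7 there). It then uses an error bound (Theorem 8) and three estimates for one iteration (Lemmas 9–11). For most of the argument behind these four results, and for their combination, it refers to [3].

The later route, as in [4, Theorem 8] or [5, Lemmas 2.2–2.5], has four stages besides the descent estimate:

1. Show that all optimal flows have the same loads, so that the optimal set is a polyhedron.
2. Bound the distance to this polyhedron by Hoffman's theorem, which needs its own proof.
3. Deduce that the objective grows quadratically with this distance.
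4. Relate that growth to the progress of one iteration.

Lemma 7 below, followed by the arithmetic-geometric mean inequality, replaces all four stages. Its proof involves no projection, no duality and no property of the optimal set.

## III. Gradient Projection

### A. The Synchronous Algorithm

Fix a step size $\delta>0$. At a flow $x\in\mathcal X$, define the excess cost of each path, the amount to be moved from it, and the total first-order saving:

$$r_{ij}=\frac{\partial f(x)}{\partial x_{ij}}-\min_{k\in S}\frac{\partial f(x)}{\partial x_{kj}},\qquad m_{ij}=\min\{x_{ij},\delta r_{ij}\},\qquad W=\langle r,m\rangle.$$

All of these are nonnegative. Each client $j$ picks any server $s_j$ with $r_{s_jj}=0$ and, for every $i\ne s_j$, moves the amount $m_{ij}$ from $P_{ij}$ to $P_{s_jj}$. Call the resulting flow $\bar x\in\mathcal X$. The iteration is

$$x(t+1)=x(t)+\alpha(t)\big(\bar x(t)-x(t)\big),\qquad 0<\underline a\le\alpha(t)\le1.$$

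This is exactly (26)–(28) of [1].

### B. The Analysis of Convergence

Write $\Delta(t)=f(x(t))-f^*$. From now on we assume

$$x(0)\in\mathcal X_0,\qquad 0<\delta\le\frac1{L|S|}.\tag{2}$$

This includes the range $0<\delta\le\delta_1=\underline a/(L|S|)$ used in [1].

**Theorem 1 (Global Convergence).** *Under (2), the iterates stay in $\mathcal X_0$, $\Delta(t)$ decreases to $0$, and every limit point of $\{x(t)\}$ is optimal.*

For $q>2$, the rate requires the following condition from [1].

- $A1$: Every link carries positive flow at every optimum.

**Lemma 2.** *Suppose $q=2$ or $A1$ holds. Let $\hat\sigma_1=\min_e q\,u_e^{-q}(y_e^*)^{q-2}>0$, with $0^0=1$. Then, for all $x\in\mathcal X$ and $y=G_1x$,*

$$\langle\nabla\hat f^1(y)-\nabla\hat f^1(y^*),\,y-y^*\rangle\ge\hat\sigma_1\|y-y^*\|^2.\tag{3}$$

*Proof:* For $s,v\ge0$,

$$(s^{q-1}-v^{q-1})(s-v)-v^{q-2}(s-v)^2=s\,(s^{q-2}-v^{q-2})(s-v)\ge0.$$

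Take $s=y_e$ and $v=y_e^*$, multiply by $q\,u_e^{-q}$, and sum over $e$. ∎

**Theorem 3 (Global Geometric Convergence Rate).** *Assume (2), and suppose $q=2$ or $A1$ holds. Let $\hat\sigma=\min\{\hat\sigma_1,\hat\sigma_2\}$ and $D=D_1^2/\hat\sigma$. Then, for all $t\ge0$,*

$$\Delta(t+1)\le\Big(1-\frac{\underline a\,\delta}{4\delta+2D}\Big)\Delta(t).\tag{4}$$

*Moreover, $x(t)$ converges to an optimal flow $x^\infty$, and $\|x(t)-x^\infty\|\le B\sqrt{\Delta(t)}$ with $B=4\sqrt{2/L+|S|D}$.*

We next compare this with [1, Theorem 3]. That theorem refers to a constant $\hat\sigma_1$ and a ball around $x^*$ on which (3) holds, whose existence is the content of [1, Lemma 2]. Once an iterate lies in the ball, or from the start if $q=2$, it asserts convergence to an optimum and

$$\Delta(t+1)\le(1-D_5\delta)\Delta(t).\tag{5}$$

Here

$$D_5=\frac{\underline a}{D_4+\delta_1},\qquad D_4=\Big((5L+1)D_3^2+1+2\delta_1+\frac{6L\delta_1^2}{\underline a}\Big)|S|,\qquad D_3=D\max\{1,\delta_1\},$$

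for some positive $D\le D_1\big(D_1+(\sqrt{|S|}+1)\hat L\|F^T\|\big)/\hat\sigma$, where $\hat L>0$ bounds the second derivatives of the link and server costs on $\mathcal X_0$. Our value $D=D_1^2/\hat\sigma$ satisfies this bound.

**Corollary 4 (The Constants of Zheng and Xia).** *Let $x(0)\in\mathcal X_0$ and $0<\delta\le\delta_1$, and suppose $q=2$ or $A1$ holds.*

*(a) With $\hat\sigma_1$ from Lemma 2 and $D=D_1^2/\hat\sigma$, inequality (5) holds for all $t\ge0$.*

*(b) Let $\hat\sigma_1$ instead be any positive constant for which (3) holds on $\hat{\mathcal X}=\{x\in\mathcal X_0:\|x-x^*\|\le R\}$, where $R>0$, and define $\hat\sigma$ and $D$ from it. Then (4) and (5) hold whenever $x(t)\in\hat{\mathcal X}$. There is also a radius $R'>0$, independent of $\delta$, such that they hold for all $t\ge t_0$ if $\|x(t_0)-x^*\|\le R'$.*

Theorem 3 and part (a) give Theorems 3 and 4 of [1], with all of $\mathcal X_0$ in place of the ball. Part (b) shows that a sharper local value of $\hat\sigma_1$ can still be used near $x^*$. The proofs are in Section VII.

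## IV. Diagonally Scaled Algorithm

The synchronous scaled algorithm (31)–(33) of [1] uses a separate step size for each path, so that $m_p=\min\{x_p,\delta_p(t)r_p\}$. The same proof covers it when the scaling factors stay between positive constants and the common step size is small enough.

**Corollary 5.** *Let $x(0)\in\mathcal X_0$, and suppose $0<\delta\le\delta_p(t)\le1/(L|S|)$ for all $p$ and $t$. Then the conclusions of Theorem 1 hold for the scaled algorithm. If $q=2$ or $A1$ holds, then (4) holds for all $t\ge0$ and the iterates converge to an optimal flow.*

## V. Other Related Work

Luo and Tseng [3] established a linear rate for this type of routing algorithm, and their paper is the closest predecessor of both [1] and this one. For a strongly convex function of a linear map on a polyhedron, Necoara, Nesterov and Glineur [4] treat projected gradient methods, Beck and Shtern [5] treat conditional gradients with away steps, and Karimi, Nutini and Schmidt [6] treat proximal gradients. Recent work continues to handle such objectives through Hoffman's bound [8], [9].

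Lemma 7 is close in spirit to the pyramidal width inequality of Lacoste-Julien and Jaggi [10]; see also Peña and Rodríguez [11]. That inequality also compares the slope toward an optimum with the slope of an available step, and it can be applied in the image of the linear map. It concerns Frank–Wolfe directions and a geometric constant of the polytope.

Our individual tools are classical. The support reduction in Lemma 7 is the pivot step behind Carathéodory's theorem and the existence of basic solutions in linear programming. It is also one ingredient of the usual proofs of Hoffman's bound. Bounding the gap by a multiple of the one-step progress goes back to Polyak [12]. Inequality (3) is a restricted secant inequality in the sense discussed in [6]. The telescoping of square roots in (11) is Łojasiewicz's finite-length argument, as used in [13]. What we add is the application of the pivot step directly to the first-order gap, with a cost that charges only the paths emptied in $\bar x$.

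## VI. Conclusion

The convergence results of [1] for the synchronous algorithm follow from two facts about the saving $W$. One iteration realizes a fixed fraction of $W$, and $W$ controls the optimality gap. The second fact comes from rerouting onto independent paths, which also explains the constant $D_1$. When $q=2$ or $A1$ holds, the control is linear and the rate is globally geometric.

## VII. Proof of Convergence Results

### A. Descent and Rerouting

**Lemma 6 (Descent).** *Let $x\in\mathcal X_0$, $0<\delta\le1/(L|S|)$ and $d=\bar x-x$. Then $\|d\|^2\le|S|\delta W$ and*

$$f(x+\theta d)\le f(x)-\theta W/2\qquad(0\le\theta\le1).\tag{6}$$

*Proof:* Moving $m_p$ from path $p$ to a cheapest path of the same client changes the linearized cost by $-r_pm_p$. Hence $\langle\nabla f(x),d\rangle=-W$. By the Cauchy–Schwarz inequality and $0\le m\le\delta r$,

$$\|d\|^2=\sum_{j}\Big(\sum_{i\ne s_j}m_{ij}^2+\Big(\sum_{i\ne s_j}m_{ij}\Big)^2\Big)\le|S|\,\|m\|^2\le|S|\delta W.$$

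If $W=0$, then $d=0$ and we are done. Otherwise, the values $\theta\in[0,1]$ with $f(x+\theta d)\le f(x)$ form an interval $[0,\theta_0]$ with $\theta_0>0$. The corresponding points lie in $\mathcal X_0$, so (1) and $L\|d\|^2\le W$ give (6) on this interval. In particular $f(x+\theta_0d)<f(x)$, and continuity forces $\theta_0=1$. ∎

**Lemma 7 (Rerouting).** *For all $x,x'\in\mathcal X$, with $W$ evaluated at $x$,*

$$\langle\nabla f(x),x-x'\rangle\le W+D_1\sqrt{W/\delta}\;\|F(x-x')\|.\tag{7}$$

*Proof:* Write $r=c+b$, where $c$ keeps the entries of $r$ with $x_p<\delta r_p$ and $b$ keeps the others. Then $W=\langle c,x\rangle+\delta\|b\|^2$.

Consider the signed path flows $w$ with

$$Fw=F(x-x'),\qquad\langle c,[w]_+\rangle\le\langle c,x\rangle.\tag{8}$$

The vector $x-x'$ is one of them. Choose one with the fewest nonzero entries.

We claim that the columns of $F$ on the support of $w$ are linearly independent. If not, take $h\ne0$ supported there with $Fh=0$. The real numbers $\theta$ with $w_p(w_p+\theta h_p)\ge0$ for all $p$ form a closed interval that contains $0$ and is not the whole line. On this interval $\langle c,[w+\theta h]_+\rangle$ is affine and nonnegative, so it attains its minimum at a finite endpoint. There $w+\theta h$ satisfies (8) and has smaller support, a contradiction.

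Thus the nonzero entries of $w$, if any, are obtained by applying the inverse of a submatrix of $F$ to a subvector of $Fw$. Hence $\|w\|\le D_1\|F(x-x')\|$.

By flow conservation, the loads determine the total delivered to each client $j$. This total is the load entering node $j$, minus the load leaving it, plus its sending rate if it is a server. The identity holds for each single path, and so for signed flows by linearity. Therefore $\sum_iw_{ij}=\sum_i(x_{ij}-x'_{ij})=0$ for every $j$, which gives $\langle\nabla f(x),w\rangle=\langle r,w\rangle$. Since $\nabla f(x)$ lies in the range of $F^T$,

$$\langle\nabla f(x),x-x'\rangle=\langle\nabla f(x),w\rangle=\langle c,w\rangle+\langle b,w\rangle\le\langle c,x\rangle+D_1\|b\|\,\|F(x-x')\|.$$

Finally, $\langle c,x\rangle\le W$ and $\|b\|\le\sqrt{W/\delta}$. ∎

### B. Global Convergence without Condition $A1$

*Proof of Theorem 1:* Let $W(t)$ be the saving at $x(t)$. By Lemma 6, the iterates stay in $\mathcal X_0$ and

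$$\Delta(t)-\Delta(t+1)\ge\alpha(t)W(t)/2\ge\underline a\,W(t)/2.\tag{9}$$

Hence $W(t)\to0$. By convexity, $\Delta(t)\le\langle\nabla f(x(t)),x(t)-x^*\rangle$. Since $\mathcal X$ is bounded, (7) gives $\Delta(t)\to0$. Limit points are optimal by continuity. ∎

### C. The Geometric Rate

*Proof of Theorem 3:* Let $x=x(t)$, $W=W(t)$ and $\Gamma=\langle\nabla f(x),x-x^*\rangle$. The optimality of $x^*$, followed by (3) and the definition of $\hat\sigma_2$, gives

$$\Gamma\ge\langle\nabla f(x)-\nabla f(x^*),x-x^*\rangle\ge\hat\sigma\|F(x-x^*)\|^2.$$

Substituting in (7),

$$\Gamma\le W+\sqrt{\Gamma\cdot DW/\delta}\le W+\frac\Gamma2+\frac{DW}{2\delta}.$$

Therefore

$$\Delta(t)\le\Gamma\le(2+D/\delta)\,W,\tag{10}$$

and (9) yields (4).

For the iterates, Lemma 6 and (10) give $\|d\|^2\Delta(t)\le|S|(2\delta+D)W^2\le(BW/4)^2$. By (9),

$$\|x(t+1)-x(t)\|\sqrt{\Delta(t)}\le\tfrac B4\,\alpha(t)W\le\tfrac B2\big(\Delta(t)-\Delta(t+1)\big).$$

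Factoring the right side as a difference of squares, we obtain

$$\|x(t+1)-x(t)\|\le B\big(\sqrt{\Delta(t)}-\sqrt{\Delta(t+1)}\big).\tag{11}$$

This also holds if $\Delta(t)=0$, since then $W=0$ and $d=0$. Summing (11) shows that the trajectory from time $t$ on has length at most $B\sqrt{\Delta(t)}$. So it converges, and its limit is optimal by Theorem 1. ∎

### D. The Corollaries

*Proof of Corollary 4:* Since $D_3\ge D$ and $L|S|\delta_1=\underline a$,

$$D_4\ge D^2+1+6\delta_1\ge2D+4\delta.$$

Thus (4) implies (5), which proves (a).

For (b), note that the proofs of (4) and (11) at time $t$ use (3) only at $x(t)$. They therefore apply, with the new constants, whenever $x(t)\in\hat{\mathcal X}$. By continuity, choose $R'>0$ so that

$$\|x-x^*\|+B\sqrt{f(x)-f^*}\le R\quad\text{for all }x\in\mathcal X_0\text{ with }\|x-x^*\|\le R'.$$

Suppose $\|x(t_0)-x^*\|\le R'$. If $x(t_0),\dots,x(t)$ lie in $\hat{\mathcal X}$, summing (11) gives $\|x(t+1)-x^*\|\le\|x(t_0)-x^*\|+B\sqrt{\Delta(t_0)}\le R$. By induction, $x(t)\in\hat{\mathcal X}$ for all $t\ge t_0$. ∎

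*Proof of Corollary 5:* Define $W=\langle r,m\rangle$ with the scaled $m$. The upper bound on $\delta_p(t)$ gives $L\|d\|^2\le W$, so (6) holds. The lower bound gives $W\ge\langle c,x\rangle+\delta\|b\|^2$, with $b$ and $c$ defined from $\delta$ as before, so (7) holds. Theorem 1 and (4) follow as above. When (4) holds, $\|x(t+1)-x(t)\|^2\le\alpha(t)W(t)/L\le2\Delta(t)/L$ decays geometrically, so the iterates converge. ∎
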